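# A Chernoff–Savage Theorem for Risk-averse Policy Gradient under Small Gaussian Reward Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse reinforcement learning (RARL) often penalizes a measure of the variability of the return, and experiments show that the choice of measure affects the reliability of the policy gradient. We determine how far this choice can improve on Variance in one basic setting. One of two actions adds a small independent Gaussian noise to a return that has a smooth density and a finite fourth moment. We count the trajectories needed for the sampled variability gradient to have the correct sign, asymptotically as the noise vanishes.

We prove that a coherent measure, the Normal-Scores Deviation, needs strictly fewer trajectories than Variance and Standard Deviation for every such non-Gaussian return. The saving is unbounded, and the three measures tie for Gaussian returns. This follows from a new sharp inequality, a second-order analogue of the Chernoff–Savage inequality. The tie cannot be broken: for Gaussian returns under the uniform policy, no rule based on actions and returns does better. Relative to Variance, we also show that the worst-case efficiency of Gini Deviation lies between 0.072 and 0.81, and that six other common measures have worst-case efficiency zero.

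## 1 Introduction

In control and finance, a policy with a high expected return can be unacceptable if its outcomes vary too much. RARL addresses this by maximizing $\mathbb E[G_0]-\lambda\,\mathbb D[G_0]$, where $G_0$ is the return and $\mathbb D$ is a measure of variability. The traditional choice is Variance (Tamar et al., 2012), and Gini Deviation has been proposed as a replacement (Luo et al., 2023).

Luo et al. (2025) give policy gradients for nine measures and test them by attaching zero-mean reward noise to part of the environment. They find that variance-based gradients are the noisiest and that the ranking of the other measures depends on the noise distribution. They leave the search for further measures as future work. Raw gradient variance cannot settle such a comparison, because it changes when a measure is rescaled. We therefore use Pitman efficiency, which compares the numbers of trajectories needed for equally reliable decisions.

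The closest theory comes from rank tests. For a shift in location, the normal-scores test is never less efficient than the $t$-test (Chernoff and Savage, 1958), and the Wilcoxon test has efficiency at least 0.864 (Hodges and Lehmann, 1956). The first result extends to the shape of elliptical distributions (Paindaveine, 2006), but fails for the normal-scores test of scale (Klotz, 1962; Raghavachari, 1965). Gerstenberger and Vogel (2015) compare Gini's mean difference, the mean deviation and the standard deviation as scale estimators at particular distributions. In RL, Han and Yang (2026) study the noise-to-signal ratio of REINFORCE. Added reward noise is neither a shift nor a rescaling, and variability gradients are not rank statistics, so these results do not cover our problem.

In this paper, we answer three questions for small independent Gaussian noise and smooth return densities with a finite fourth moment.

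1. **Can one measure beat Variance without ever losing to it?** Yes. The Normal-Scores Deviation is strictly more efficient at every non-Gaussian density and equally efficient at Gaussian ones (Theorem 2 and Corollary 1).
2. **Can the worst-case guarantee be improved?** No. Variance already attains an information bound at Gaussian densities (Theorem 1).
3. **Does any of the nine measures achieve the same?** No. Standard Deviation is equivalent to Variance, Gini Deviation can lose a bounded factor, and the other six can lose an unbounded factor (Theorems 3 and 4).

The Normal-Scores Deviation itself is known. It is the population version of the classical L-estimator of a normal scale (Chernoff et al., 1967), and Han et al. (2023) use it as a regularizer that generates Gaussian exploration. Our main contribution is the inequality that proves its dominance.

## 2 Preliminaries

Let $Z$ be standard normal, with density $p$, cdf $\Phi$ and tail $\bar\Phi=1-\Phi$. For a random variable $X$, we write $f$, $F$, $\mu$ and $q_\alpha$ for its density, cdf, mean and $\alpha$-quantile. Variance and standard deviation are denoted by $\mathbb V$ and $\mathrm{sd}$.

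### 2.1 Measures of Variability and Their Weights

A measure of variability is a nonnegative, law-invariant and location-invariant functional that vanishes on constants. It is *coherent* if it is also positively homogeneous and subadditive (Furman et al., 2017).

Each gradient formula of Luo et al. (2025) can be written as
$$\nabla_\theta\mathbb D[X]=\mathbb E\big[\varphi(X)\,\nabla_\theta\log f(X;\theta)\big].\tag{1}$$
We call $\varphi$ the *weight* of $\mathbb D$ at $f$. Up to an additive constant, it is the influence function. Table 1 lists the weights up to additive constants and positive factors. Its last two columns are derived in Sec. 3. The level $\alpha$ is fixed, in $(0,1)$ for CVaR Deviation and in $(\frac12,1)$ for Inter-Quantile Range.

| Measure | Weight $\varphi(x)$ | $\int\varphi f''$ | Worst-case efficiency |
|---|---|---|---|
| Variance, Standard Deviation | $(x-\mu)^2$ | $2$ | $1$ |
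| Gini Deviation | $\mathbb E\lvert x-X\rvert$ | $2\int f^2$ | in $[0.072,\,0.81]$ |
| Mean Deviation | $\lvert x-\mu\rvert-x\,\mathbb E\,\mathrm{sgn}(X-\mu)$ | $2f(\mu)$ | $0$ |
| Mean-Median Deviation | $\lvert x-q_{1/2}\rvert$ | $2f(q_{1/2})$ | $0$ |
| CVaR Deviation | $x+(q_\alpha-x)_+/\alpha$ | $f(q_\alpha)/\alpha$ | $0$ |
| Inter-Quantile Range | $\frac{\mathbb I_{x\le q_{1-\alpha}}}{f(q_{1-\alpha})}-\frac{\mathbb I_{x\le q_\alpha}}{f(q_\alpha)}$ | $\frac{f'}{f}(q_{1-\alpha})-\frac{f'}{f}(q_\alpha)$ | $0$ |
| Semi-Variance, Semi-Standard Deviation | $(\mu-x)_+^2+2x\,\mathbb E(\mu-X)_+$ | $2F(\mu)$ | $0$ |
| Normal-Scores Deviation | $\int_{q_{1/2}}^x\Phi^{-1}(F(y))\,dy$ | $\int f^2/p(\Phi^{-1}(F))$ | $1$, attained only at Gaussians |

*Table 1: Weights and worst-case efficiencies relative to Variance.*

### 2.2 The Noisy-Action Problem

We isolate the decision tested in the experiments of Luo et al. (2025). An episode contains a choice $A\in\{0,1\}$, with $\pi_\theta(1)=\rho=1/(1+e^{-\theta})$. The score is therefore $A-\rho$. The return is
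$$G_0=X+\sqrt t\,A\,\xi,$$
where $X$, $A$ and $\xi\sim\mathcal N(0,1)$ are independent. The variable $X$ collects all other randomness in the episode, and its density $f$ is unknown. The two actions have the same mean, so a risk-averse update should decrease $\theta$. That is, the estimated variability gradient should be positive.

Given $n$ independent trajectories with actions $A_i$ and returns $R_i$, we estimate Eq. 1 by
$$\hat g_n=\frac1n\sum_{i=1}^n(A_i-\rho)(\hat\varphi_i-\bar\varphi),\qquad \bar\varphi=\frac1n\sum_{i=1}^n\hat\varphi_i,\tag{2}$$
where the $\hat\varphi_i$ are computed from $R_1,\dots,R_n$. Thus every measure uses the whole batch and the same kind of baseline.

We call the sample weights *consistent for* $\varphi$ if, when $t=0$,
$$\min_c\frac1n\sum_i\big(\hat\varphi_i-c-\varphi(R_i)\big)^2\to0\quad\text{in probability}.$$
Under Assumption 1 below, the plug-in weights of the nine measures are consistent, by the law of large numbers and the consistency of sample quantiles. Inter-Quantile Range also needs a consistent density estimate.

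## 3 Policy Gradient Efficiency for Measures of Variability

**Assumption 1.** *The set $\{f>0\}$ is an interval, $f$ has a locally absolutely continuous derivative on $\mathbb R$, $\mathbb E[X^4]<\infty$, and $J(f)=\int_{f>0}(f'')^2/f<\infty$.*

**Proposition 1.** *Let Assumption 1 hold, let $0<\mathbb V[\varphi(X)]<\infty$, and let the sample weights be consistent for $\varphi$. If $t=\tau/\sqrt n$ with $\tau>0$, then*
$$\Pr(\hat g_n>0)\to\Phi\Big(\frac\tau2\sqrt{\rho(1-\rho)}\;\mathrm{eff}(\varphi)\Big),\qquad \mathrm{eff}(\varphi)=\frac{\int\varphi f''}{\mathrm{sd}[\varphi(X)]}.$$
*If $\varphi$ is convex, then $\int\varphi f''=\int f\,d\varphi'$.*

The proof is in Appendix A.1. It is a standard local asymptotic argument, and $f''/f$ is the usual score for overdispersion (Cox, 1983; Chesher, 1984).

When $\mathrm{eff}(\varphi)>0$, the batch size that gives the correct sign with a prescribed probability is asymptotically proportional to $1/(t^2\,\mathrm{eff}(\varphi)^2)$. We therefore define the *efficiency relative to Variance* as
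$$\mathrm{RE}_{\mathbb D}(f)=\frac{\mathrm{eff}(\varphi_{\mathbb D})_+^2}{\mathrm{eff}(\varphi_{\mathbb V})^2}.$$
Variance needs $\mathrm{RE}_{\mathbb D}(f)$ times as many trajectories as $\mathbb D$. All infima and suprema over $f$ range over densities satisfying Assumption 1.

### 3.1 Variance and a Lower Bound

For Variance and Standard Deviation, $\mathrm{eff}=2/\mathrm{sd}[(X-\mu)^2]$. The following bound limits any improvement.

**Theorem 1.** *Let Assumption 1 hold.*

1. *Every weight in Proposition 1 satisfies $\mathrm{eff}(\varphi)\le\sqrt{J(f)}$. Equality holds if and only if $\varphi(X)$ is almost surely an increasing affine function of $(f''/f)(X)$.*
2. *Let $\rho=\frac12$ and $t=\tau/\sqrt n$, and attach the noise to one of the two actions, chosen uniformly at random. Any rule that names the noisy action from $(A_i,R_i)_{i\le n}$ succeeds with probability at most $\Phi(\tau\sqrt{J(f)}/4)+o(1)$, even if it knows $f$ and $t$.*
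3. *If $f$ is Gaussian, Variance attains both bounds. Hence $\inf_f\mathrm{RE}_{\mathbb D}(f)\le1$ for every measure whose efficiency is defined.*

The proof is in Appendix A.2. The best possible guarantee is thus $\mathrm{RE}_{\mathbb D}\ge1$ for all $f$.

### 3.2 Normal-Scores Deviation

For $X$ with finite variance, the Normal-Scores Deviation (NSD) is
$$\mathrm{NSD}[X]=\int_0^1F^{-1}(u)\,\Phi^{-1}(u)\,du=\int_{\mathbb R}I(F(x))\,dx,\qquad I=p\circ\Phi^{-1}.$$
It is a signed Choquet integral, obtained from Gini Deviation by replacing the score $2u-1$ with $\Phi^{-1}(u)$. On an atomless space, the rearrangement inequality gives
$$\mathrm{NSD}[X]=\max\{\mathbb E[XY]:Y\sim\mathcal N(0,1)\}.$$
These formulas show that NSD is a coherent measure of variability.

#### 3.2.1 Normal-Scores Deviation Gradient Formula

**Proposition 2.** *If $X$ has finite variance and $\nabla_\theta\log f(x;\theta)$ is uniformly bounded, then Eq. 1 holds for NSD with*
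$$\varphi(x)=\int_{q_{1/2}}^x\Phi^{-1}(F(y))\,dy.\tag{3}$$

#### 3.2.2 Normal-Scores Deviation Policy Gradient via Sampling

Sort the returns as $R_{(1)}\le\dots\le R_{(n)}$ and set
$$\hat\varphi_{(i)}=\sum_{j<i}\Phi^{-1}(j/n)\,\big(R_{(j+1)}-R_{(j)}\big).\tag{4}$$
This takes one sort and one cumulative sum, and needs no density estimate. In a general MDP, the factor $A_i-\rho$ in Eq. 2 becomes the score of trajectory $i$.

**Proposition 3.** *Under Assumption 1, the sample weights in Eq. 4 are consistent for the weight in Eq. 3.*

Both propositions are proved in Appendix A.3.

#### 3.2.3 Dominance over Variance

The weight in Eq. 3 is the convex function whose derivative maps $X$ to a standard normal variable. Our main result bounds its variance.

**Theorem 2.** *Let $f$ be positive and continuous on an open interval and zero elsewhere, with $\mathbb E[X^4]<\infty$. For $\varphi$ in Eq. 3,*
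$$\mathbb V[\varphi(X)]\;\le\;\big(\mathbb E[\varphi''(X)]\big)^2\;\mathbb V\Big[\tfrac12(X-\mu)^2\Big],$$
*with equality if and only if $X$ is Gaussian.*

In this notation, the Chernoff–Savage inequality reads $\mathbb V[\varphi'(X)]\le(\mathbb E[\varphi''(X)])^2\,\mathbb V[X]$. Its left side is always $1$, and it follows from the Jensen and Cauchy–Schwarz inequalities (Gastwirth and Wolff, 1968). In Theorem 2 the left side depends on $f$. We start from the same use of Jensen's inequality and show that its gap pays for this dependence.

*Proof.* Write $X=T(Z)$ with $T=F^{-1}\circ\Phi$, and let $w=T'>0$. Functions of $z$ inside expectations are evaluated at $Z$. The claim is invariant under shifting and scaling $X$, so assume
$$\mathbb E[T]=0,\qquad \mathbb E[w]=\mathbb E[ZT]=1,\tag{5}$$
where $\mathbb E[w]=\mathbb E[ZT]$ is Gaussian integration by parts. Define
$$\Psi(z)=\varphi(T(z))=\int_0^zs\,w(s)\,ds,\qquad B=\tfrac12T^2,\qquad m=\mathbb E[\varphi''(X)]=\mathbb E[1/w].$$
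Since $0\le\Psi(z)\le|z|\,|T(z)-T(0)|$, the variance of $\Psi$ is finite. We must show that $\mathbb V[\Psi]\le m^2\,\mathbb V[B]$, and we may assume $m<\infty$.

By Jensen's inequality, $\eta=1-1/m$ is nonnegative. It vanishes exactly when $w\equiv1$. Then $X$ is Gaussian and equality holds. For $\eta>0$ we use two estimates, proved in Appendices A.4 and A.5.

**Lemma 1.** $\;\mathbb V[\Psi]-\mathrm{Cov}(B,\Psi)\le\frac{25}{144}\,\eta$.

**Lemma 2.** $\;m^2\,\mathbb V[B]>\frac{25}{144}$.

If $\mathbb V[\Psi]\le\frac{25}{144}$, Lemma 2 gives the strict inequality. Otherwise, Lemma 1 and Cauchy–Schwarz give
$$\mathrm{sd}[B]\,\mathrm{sd}[\Psi]\ge\mathrm{Cov}(B,\Psi)>(1-\eta)\,\mathbb V[\Psi]=\mathbb V[\Psi]/m.\qquad\square$$

For the uniqueness statement below, consider a signed Choquet integral $\int h(1-F(x))\,dx$ with $h$ absolutely continuous and $h(0)=h(1)=0$. Its weight is specified by $\varphi'=h'(1-F)$.

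**Corollary 1.**

1. *Under Assumption 1, $\mathrm{RE}_{\mathrm{NSD}}(f)\ge1$, with equality if and only if $f$ is Gaussian.*
2. *$\sup_f\mathrm{RE}_{\mathrm{NSD}}(f)=\infty$.*
3. *Among these signed Choquet integrals, only the positive multiples of NSD have $\inf_f\mathrm{RE}(f)=1$.*

*Proof.* Part 1 combines Proposition 1 and Theorem 2.

For part 2, take $f(x)=(1-M^{-3})p(x)+M^{-3}p(x-M)$ with $M\to\infty$. The third absolute moment stays bounded while the fourth diverges, so $\mathrm{eff}(\varphi_{\mathbb V})\to0$. For NSD, the numerator is at least $\sqrt{2\pi}\int f^2$, which stays away from zero. The denominator is at most $\|Z\|_6\|X-q_{1/2}\|_3$, which stays bounded.

For part 3, apply Theorem 1 at $f=p$, where $f''/f=x^2-1$. Efficiency $1$ forces $h'(1-\Phi(x))=cx$ almost everywhere for some $c>0$. Hence $h=cI$. $\square$

*Remark.* If $f$ is symmetric, the dominance extends to the full mean-variability gradient, whose weight is $x-\lambda\varphi(x)$. Choose $\lambda$ for each measure so that $\lambda\int\varphi f''$ equals a common value $c>0$. For NSD and Variance, $X$ and $\varphi(X)$ are then uncorrelated. The full weight has variance $\mathbb V[X]+c^2/\mathrm{eff}(\varphi)^2$, which is never larger for NSD.

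### 3.3 Gini Deviation

Gini Deviation can need more trajectories than Variance, but only by a bounded factor.

**Theorem 3.** $\;\frac9{125}\le\inf_f\mathrm{RE}_{\mathrm{GD}}(f)<0.81$.

The proof is in Appendix A.6.

### 3.4 The Remaining Measures

**Theorem 4.** *Mean Deviation, Mean-Median Deviation, CVaR Deviation, Inter-Quantile Range, Semi-Variance and Semi-Standard Deviation all have $\inf_f\mathrm{RE}(f)=0$. For Inter-Quantile Range, $\mathrm{eff}$ is negative at some $f$, so its gradient favors the noisy action.*

The proof is in Appendix A.7.

## 4 Discussions

In the noisy-action problem, Variance and Standard Deviation are asymptotically inadmissible: NSD matches them at Gaussian returns and beats them at every other density satisfying Assumption 1. None of the nine measures of Luo et al. (2025) does this. Of the seven that are not equivalent to Variance, only Gini Deviation has a positive worst-case efficiency, which is consistent with its stable performance in their experiments.

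**Limitations and future work.** The results are asymptotic, and the noise is small, Gaussian and independent of the rest of the return. They concern the sign of one variability gradient, so they do not describe step-size effects or a whole training run. We have not run experiments. For skewed returns, we do not claim dominance once the mean gradient is added. The lower bound covers rules that see actions and total returns, and per-step rewards may carry more information. We do not claim that NSD dominates the other seven measures. The exact worst-case efficiency of Gini Deviation remains open.

## A Proofs of Propositions and Theorems

We use two standard facts (van der Vaart, 1998, Lemma 25.14 and Example 6.7).

- If $(\sqrt{dP_t}-\sqrt{dP_0})/t\to\frac12\ell\sqrt{dP_0}$ in $L^2$ as $t\downarrow0$, then $\mathbb E[\ell]=0$. Moreover, the log-likelihood ratio of $n$ samples at $t=\tau/\sqrt n$ is $\tau n^{-1/2}\sum_i\ell_i-\frac12\tau^2\mathbb E[\ell^2]+o_{P_0}(1)$.
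- If a statistic is jointly asymptotically normal with this log-likelihood ratio under $P_0$, then its limit under $P_{\tau/\sqrt n}$ is shifted by their asymptotic covariance. This is Le Cam's third lemma.

### A.1 Proof of Proposition 1

*Differentiability.* Let $f_t=f*\mathcal N(0,t)$. The heat equation gives $\partial_t\sqrt{f_t}=\psi_t:=f_t''/(4\sqrt{f_t})$. Let $\psi_0=f''/(4\sqrt f)$ on $\{f>0\}$ and $\psi_0=0$ elsewhere.

Cauchy–Schwarz gives $f''\in L^1$ and, applied inside the convolution, $J(f_t)\le J(f)$. Thus $\|\psi_t\|_2\le\|\psi_0\|_2$. Also $\psi_t\to\psi_0$ almost everywhere on $\{f>0\}$, hence weakly in $L^2$ on that set. Therefore
$$\|\psi_t-\psi_0\|_2^2\le2\|\psi_0\|_2^2-2\langle\psi_t,\psi_0\rangle\to0.$$
It follows that $(\sqrt{f_t}-\sqrt f)/t=t^{-1}\int_0^t\psi_u\,du\to\psi_0$ in $L^2$. The first fact thus applies to $(A,G_0)$, with $\ell=A\,f''(G_0)/(2f(G_0))$.

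*The limit.* When $t=0$, the actions are independent of the returns. Given the returns, the difference between $\sqrt n\,\hat g_n$ and
$$n^{-1/2}\sum_i(A_i-\rho)\big(\varphi(R_i)-\mathbb E[\varphi(X)]\big)$$
has mean zero, and its variance tends to zero in probability by consistency. The summands have variance $\rho(1-\rho)\mathbb V[\varphi(X)]$ and covariance $\frac\tau2\rho(1-\rho)\int\varphi f''$ with $\tau\ell$. The central limit theorem and Le Cam's third lemma give the stated limit.

*Convex weights.* By Cauchy–Schwarz, $(1+|x|+|\varphi|)f''$ is integrable. The function $y\mapsto\int(x-y)_+f''(x)\,dx$ has second derivative $f''$ and vanishes at $+\infty$. Since $f$ is integrable, this function equals $f$. Likewise, $\int(y-x)_+f''(x)\,dx=f(y)$.

Subtracting the two identities shows that $f''$ annihilates affine functions. A convex $\varphi$ is an affine function plus a mixture of these hinge functions with mixing measure $d\varphi'$, so Fubini's theorem gives $\int\varphi f''=\int f\,d\varphi'$. Differentiating the second identity gives $\int_{-\infty}^yf''=f'(y)$, which yields the Inter-Quantile Range entry of Table 1. $\square$

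### A.2 Proof of Theorem 1

We have $\int\varphi f''=\mathrm{Cov}\big(\varphi(X),(f''/f)(X)\big)$ and $\mathbb V[(f''/f)(X)]=J(f)$. Part 1 is then Cauchy–Schwarz.

For part 2, apply Appendix A.1 to both locations of the noise. Their log-likelihood ratio is
$$\frac{\tau}{2\sqrt n}\sum_i(2A_i-1)\frac{f''}{f}(R_i)+o_{P_0}(1).$$
By Le Cam's third lemma, it converges to $\mathcal N(\pm d^2/2,d^2)$ under the two hypotheses, where $d^2=\tau^2J(f)/4$. The optimal rule follows its sign, and its success probability tends to $\Phi(d/2)$.

For Gaussian $f$, the function $f''/f$ is an increasing affine function of $(x-\mu)^2$. Part 3 follows from part 1 and Proposition 1. $\square$

### A.3 Proofs of Propositions 2 and 3

*Proposition 2.* Let $S$ be the score, with $|S|\le C$. Then $\nabla_\theta F(y)=\mathbb E[S\,\mathbb I_{X\le y}]=-\mathbb E[S\,\mathbb I_{X>y}]$. Since $I'=-\Phi^{-1}$ and $|z|\bar\Phi(|z|)\le p(z)$, we have $|\nabla_\theta I(F)|\le C\,I(F)$.

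When $\theta$ moves by at most one, both tails of $F$ grow by a factor of at most $e^C$. By concavity and symmetry of $I$, so does $I(F)$. We may therefore differentiate $\int I(F)$ under the integral. Use the first expression for $\nabla_\theta F$ below the median and the second above it. Fubini's theorem gives $\mathbb E[S\varphi(X)]$. $\square$

*Proposition 3.* Let $F_n$ be the empirical cdf. With probability tending to one, $|\Phi^{-1}(F_n(q_{1/2}))|\le1$. On this event, Eq. 4 equals $\varphi_n(R_{(i)})$ plus a constant, where $\varphi_n(x)=\int_{q_{1/2}}^x\Phi^{-1}(F_n(y))\,dy$. By the Glivenko–Cantelli theorem, $\varphi_n\to\varphi$ uniformly on compact subsets of $\{f>0\}$. Moreover,
$$|\varphi_n(R_{(i)})|\le\Big(1+\big|\Phi^{-1}\big(\tfrac i{n+1}\big)\big|\Big)\,|R_{(i)}-q_{1/2}|.$$
The first factor has bounded empirical moments of every order, and $\mathbb E[X^4]<\infty$. By Hölder's inequality, the empirical third moments of $|\varphi_n(R_i)|$ are bounded in probability, as are those of $|\varphi(R_i)|$. Returns outside a compact set of probability close to one therefore contribute arbitrarily little to the mean squared error. $\square$

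### A.4 Proof of Lemma 1

We first record an inequality about the normal distribution. Let
$$\Lambda(s)=\frac{p(s)}{\bar\Phi(s)},\qquad K(s)=\frac{\Phi(s)\bar\Phi(s)}{p(s)^2}-1.$$

**Lemma 3.** *For all $s\ge0$, $\;\dfrac{s}{\Lambda(s)}+\Big(\dfrac{32}{25}-s\Lambda(s)\Big)_+K(s)\le1$.*

*Proof.* If $s\Lambda(s)\ge\frac{32}{25}$, this is the standard bound $\Lambda(s)\ge s$. Assume otherwise. The normal hazard rate $\Lambda$ is convex (Sampford, 1953), so its tangent at zero gives
$$\Lambda(s)\ge\sqrt{2/\pi}+2s/\pi\ge0.797+0.636s.$$
In particular, $s<1$. The quadratics
$$(0.797+0.636s)(0.15+0.6s)-s=0.3816s^2-0.4264s+0.11955,$$
$$s(0.797+0.636s)-(1.5s-0.2)=0.636s^2-0.703s+0.2$$
have negative discriminants. Hence $s/\Lambda\le0.15+0.6s$ and $\frac{32}{25}-s\Lambda\le1.48-1.5s$.

Next, use the classical identity
$$\pi\,\Phi(s)\bar\Phi(s)=\int_0^1\frac{e^{-s^2(1+u^2)/2}}{1+u^2}\,du,$$
whose two sides agree at zero and have the same derivative. It gives $K(s)+1=2\int_0^1e^{s^2(1-u^2)/2}(1+u^2)^{-1}du$, so $K$ is convex in $s^2$. Since $K(0)=\frac\pi2-1<\frac47$ and $K(1)=1.2798\ldots<\frac97$, we get $K(s)\le(4+5s^2)/7$ on $[0,1]$.

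The left side of the lemma is therefore at most
$$0.15+0.6s+(1.48-1.5s)\frac{4+5s^2}7=\frac{6.97+s(-1.8+7.4s-7.5s^2)}7.$$
The last quadratic in parentheses is at most $0.026$, so the expression is less than one. $\square$

Now let $v(z)=T(z)-z$ and $\varepsilon=\mathbb E[v^2]$. By Eq. 5, $\mathbb E[v]=\mathbb E[Zv]=0$. Let $U$ be the antiderivative of $v$ with $\mathbb E[U]=0$. It is square integrable by the Gaussian Poincaré inequality. Integration by parts gives
$$\Psi=\tfrac12z^2+zv-U+\text{const},\qquad B-\Psi=U+\tfrac12v^2+\text{const}.$$
Consequently,
$$2\big(\mathbb V[\Psi]-\mathrm{Cov}(B,\Psi)\big)=-2\,\mathrm{Cov}(U,\Psi)-\mathrm{Cov}(v^2,\Psi).\tag{6}$$
All terms are finite because $\mathbb E[v^4]<\infty$.

**Step 1: the first covariance.** We show that $2\,\mathrm{Cov}(U,\Psi)\ge-\varepsilon/3$. Let $H_k$ be the orthonormal Hermite polynomials. Since $v$ is orthogonal to $1$ and $z$,
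$$v=\sum_{k\ge3}b_kH_{k-1},\qquad U=\sum_{k\ge3}\frac{b_k}{\sqrt k}H_k,\qquad\varepsilon=\sum_{k\ge3}b_k^2.$$
Thus $\mathrm{Cov}(U,Z^2)=0$ and $\mathrm{Cov}(U,\Psi)=\mathbb E[UZv]-\mathbb E[U^2]$. Using $zH_k=\sqrt{k+1}\,H_{k+1}+\sqrt k\,H_{k-1}$,
$$2\,\mathrm{Cov}(U,\Psi)+\frac\varepsilon3=\sum_{k\ge3}\Big[\Big(\frac73-\frac2k\Big)b_k^2+2\sqrt{\frac{k+1}k}\,b_kb_{k+2}\Big].$$
Bound each cross term below by $-d_kb_k^2-\frac{k+1}{k\,d_k}b_{k+2}^2$, where
$$d_3=d_4=\tfrac53,\qquad d_5=d_6=\tfrac98,\qquad d_7=d_8=0.98,\qquad d_k=0.94\ \ (k\ge9).$$
It remains to check that
$$d_k+\frac{k-1}{(k-2)\,d_{k-2}}\le\frac73-\frac2k,$$
where the second term is absent for $k=3,4$. For odd $k$ we have:

| $k$ | $3$ | $5$ | $7$ | $9$ | $\ge11$ |
|---|---|---|---|---|---|
| Left side, at most | $5/3$ | $1.925$ | $2.0467$ | $2.107$ | $2.123$ |
| Right side, at least | $5/3$ | $1.933$ | $2.0476$ | $2.111$ | $2.151$ |

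Each even case follows from the preceding odd case.

**Step 2: the second covariance.** By Eq. 5, $\nu(ds)=w(s)p(s)\,ds$ is a probability measure. Define $g(s)=\mathbb E[v\,\mathbb I_{Z>s}]/p(s)$. We show that
$$\mathrm{Cov}(v^2,\Psi)\ge\frac{32}{25}\int g^2\,d\nu-\varepsilon.\tag{7}$$
Let $D_s=\{Z>s\}$ for $s\ge0$ and $D_s=\{Z<s\}$ for $s<0$. Then $\Psi(Z)=\int|s|\,w(s)\,\mathbb I_{D_s}\,ds$, so
$$\mathrm{Cov}(v^2,\Psi)=\int\frac{|s|}{p(s)}\Big(\mathbb E[v^2\,\mathbb I_{D_s}]-\varepsilon\,\bar\Phi(|s|)\Big)\,\nu(ds).$$
We apply Cauchy–Schwarz twice. First, $|\mathbb E[v\,\mathbb I_{D_s}]|=|g(s)|\,p(s)$, so
$$\mathbb E[v^2\,\mathbb I_{D_s}]\ge g(s)^2p(s)^2/\bar\Phi(|s|).$$
Second, $g(s)p(s)=\mathbb E\big[v\,(\mathbb I_{Z>s}-\bar\Phi(s)-p(s)Z)\big]$, and the factor multiplying $v$ has second moment $\Phi(s)\bar\Phi(s)-p(s)^2$. So $g(s)^2\le\varepsilon K(|s|)$.

By the first bound, the integrand is at least $|s|\Lambda(|s|)\,g(s)^2-\varepsilon|s|/\Lambda(|s|)$. By the second bound and Lemma 3, this is at least $\frac{32}{25}g(s)^2-\varepsilon$. Integrating gives Eq. 7.

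**Step 3: the Jensen gap.** By Fubini's theorem and $\mathbb E[v]=0$,
$$\int g\,d\nu=\mathbb E[vT]=\varepsilon,\qquad\int\frac gw\,d\nu=\mathbb E[vZ]=0.$$
Since $\int w^{-1}d\nu=1$ and $\int w^{-2}d\nu=m$, we also have $\int(1-\frac1{mw})^2d\nu=\eta$. Therefore
$$\varepsilon^2=\Big(\int g\,\Big(1-\frac1{mw}\Big)\,d\nu\Big)^2\le\eta\int g^2\,d\nu.$$

Substituting the three steps into Eq. 6 and maximizing over $\varepsilon$,
$$2\big(\mathbb V[\Psi]-\mathrm{Cov}(B,\Psi)\big)\le\frac43\,\varepsilon-\frac{32}{25}\,\frac{\varepsilon^2}\eta\le\frac{25}{72}\,\eta.\qquad\square$$

### A.5 Proof of Lemma 2

We first show that, for every $\beta>0$,
$$L(\beta):=\int_{\mathbb R}e^{-\beta(x^2-1)^2}dx<\frac65\sqrt{\pi/\beta}.\tag{8}$$
The set $\{x:|x^2-1|\le y\}$ has length $2y\,r(y)$, where $r(y)=\big(\sqrt{1+y}-\sqrt{(1-y)_+}\big)/y$. The layer-cake formula, with $u=\log y$, gives
$$\sqrt{\beta/\pi}\,L(\beta)=\int_{\mathbb R}r(y)\cdot\frac4{\sqrt\pi}(\sqrt\beta\,y)^3e^{-\beta y^2}\,du.$$
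The factor multiplying $r$ is a probability density in $u$. Its maximum is $\frac4{\sqrt\pi}(\frac3{2e})^{3/2}<1$.

For $y\le1$, $r$ is a power series in $y^2$ with nonnegative coefficients, so it is increasing and convex in $u$. For $y\ge1$, $r=(e^{-2u}+e^{-u})^{1/2}$ is decreasing and convex in $u$. Also $r(1)=\sqrt2$, $r(3/4)<1.1$ and $r(\sqrt2)<1.1$. Hence $(r-1.1)_+$ lies under a triangle of area
$$\tfrac12(\sqrt2-1.1)\log(4\sqrt2/3)<0.1.$$
The integral is thus less than $1.1+0.1$, which proves Eq. 8.

We now use a maximum-entropy argument. Let $\sigma^2=\mathbb E[T^2]$, which is at least $1$ by Eq. 5. Put $\kappa=\mathbb V[T^2]/\sigma^4$ and $\beta=1/(2\kappa)$. Substitute $x=T(z)/\sigma$ and apply Jensen's inequality:
$$\sigma L(\beta)\ge\mathbb E\Big[e^{-\beta(T^2/\sigma^2-1)^2}\,\frac wp\Big]\ge\exp\Big(-\frac12+\mathbb E[\log w]+\frac12\log(2\pi e)\Big)\ge\frac{\sqrt{2\pi}}m.$$
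The last step uses $\mathbb E[\log w]\ge-\log m$. With Eq. 8, this gives $m\sigma\sqrt\kappa>\frac56$. Therefore
$$m^2\,\mathbb V[B]=\frac{m^2\kappa\sigma^4}4>\frac{25}{144}\,\sigma^2\ge\frac{25}{144}.\qquad\square$$

### A.6 Proof of Theorem 3

*Lower bound.* Assume $\mu=0$ and $\mathbb V[X]=1$. Let $\kappa=\mathbb V[X^2]$ and
$$d=\mathbb E(X^2-1)_+=\mathbb E(1-X^2)_+\le\sqrt\kappa/2.$$
We claim that $\varphi(x)=\mathbb E|x-X|$ satisfies $|\varphi(x)-\max(|x|,1)|\le d$.

For $x\ge1$, we have $\varphi(x)-x=2\,\mathbb E(X-x)_+\in[0,d]$. The case $x\le-1$ is symmetric, and convexity then gives $\varphi\le1+d$ on $[-1,1]$. For $|x|\le1$ and any $y$,
$$|x-y|+xy-1=(\max(x,y)-1)(1+\min(x,y))\ge-(1-y^2)_+.$$
Taking $y=X$ and expectations gives $\varphi(x)\ge1-d$, which proves the claim.

Since $\max(|x|,1)$ is a $\frac12$-Lipschitz function of $x^2$, we obtain $\mathrm{sd}[\varphi(X)]\le\sqrt\kappa/2+d\le\sqrt\kappa$. Thus $\mathrm{RE}_{\mathrm{GD}}(f)\ge(\int f^2)^2$. Every density with unit variance satisfies $\int f^2\ge3/(5\sqrt5)$ (Hodges and Lehmann, 1956), which gives $9/125$.

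*Upper bound.* For $f(x)=\frac34(1-x^2)_+$, we have $\int f^2=\frac35$ and $\mathbb V[X^2]=\frac8{175}$. On the support, $\varphi(x)=\frac34x^2-\frac18x^4+\text{const}$, so $\mathbb V[\varphi(X)]=\frac{823}{40425}$. Hence
$$\frac{(\int f^2)^2\,\mathbb V[X^2]}{\mathbb V[\varphi(X)]}=0.808\ldots$$
The densities $f*\mathcal N(0,\delta^2)$ satisfy Assumption 1, and all three quantities converge as $\delta\to0$. $\square$

### A.7 Proof of Theorem 4

Suppose that $X=T(Z)$, where $T'$ is bounded away from zero and $T'$, $T''$, $T'''$ are bounded. Then $(f''/f)(T(z))=O(1+z^2)$, so Assumption 1 holds. This covers the first two examples.

*Mean, Mean-Median and CVaR Deviation.* Let $z_\alpha=\Phi^{-1}(\alpha)$ and
$$T(z)=z+\delta\sum_{c\in\{0,\pm z_\alpha\}}\tanh\big((z-c)/\delta^2\big).$$
The mean and median are zero. At each $c$ in the sum, $f(T(c))=p(c)/T'(c)\le\delta$, so the three numerators in Table 1 tend to zero with $\delta$. Since $|T(z)-z|\le3\delta$, the variances of these weights and of $X^2$ converge to their positive Gaussian values. Hence $\mathrm{RE}\to0$.

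*Inter-Quantile Range.* Take $T(z)=z+\sin(kz)/(2k)$, with $k>2z_\alpha$ and $\sin(kz_\alpha)=1$. Using $(f'/f)(T(z))=-(z+T''/T')/T'$, the numerator equals $2z_\alpha-k<0$.

*Semi-Variance and Semi-Standard Deviation.* Take the equal mixture of $\mathcal N(-1,\delta^2)$ and $\mathcal N(1,\delta^2)$. The numerator is $1$. As $\delta\to0$, the weight tends to $0$ and $1$ on the two components, so $\mathrm{eff}\to2$. Meanwhile $\mathbb V[X^2]\to0$, so $\mathrm{eff}(\varphi_{\mathbb V})\to\infty$. $\square$

## References

- Chernoff, H., Gastwirth, J. L., and Johns, M. V. (1967). Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation. *Ann. Math. Statist.*, 38.
- Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.*, 29.
- Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica*, 52.
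- Cox, D. R. (1983). Some remarks on overdispersion. *Biometrika*, 70.
- Furman, E., Wang, R., and Zitikis, R. (2017). Gini-type measures of risk and variability: Gini shortfall, capital allocations, and heavy-tailed risks. *J. Banking & Finance*, 83.
- Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.*, 39.
- Gerstenberger, C. and Vogel, D. (2015). On the efficiency of Gini's mean difference. *Stat. Methods Appl.*, 24. arXiv:1405.5027.
- Han, H. and Yang, H. (2026). Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. arXiv:2602.01460.
- Han, X., Wang, R., and Zhou, X. Y. (2023). Choquet regularization for continuous-time reinforcement learning. *SIAM J. Control Optim.*, 61. arXiv:2208.08497.
- Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.*, 27.
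- Klotz, J. (1962). Nonparametric tests for scale. *Ann. Math. Statist.*, 33.
- Luo, Y., Liu, G., Poupart, P., and Pan, Y. (2023). An alternative to variance: Gini deviation for risk-averse policy gradient. *NeurIPS*. arXiv:2307.08873.
- Luo, Y., Pan, Y., Tan, J., and Poupart, P. (2025). Measures of variability for risk-averse policy gradient. arXiv:2504.11412.
- Paindaveine, D. (2006). A Chernoff–Savage result for shape: On the non-admissibility of pseudo-Gaussian methods. *J. Multivariate Anal.*, 97.
- Raghavachari, M. (1965). On the efficiency of the normal scores test relative to the $F$-test. *Ann. Math. Statist.*, 36.
- Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 24.
- Tamar, A., Di Castro, D., and Mannor, S. (2012). Policy gradients with variance related risk criteria. *ICML*.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
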